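# Limits of equilibrium computation in Kidney Exchange Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized kidney exchange game, each player selects pairwise exchanges in her own pool, and an independent agent then matches the remaining pairs across pools. With two players who count transplants, a socially optimal pure Nash equilibrium can be found in polynomial time. Carvalho and Lodi stated the same for any number of players, and suggested correlated equilibria and hierarchical objectives for richer models. We show that with three players, no weights, and ties broken in favour of the largest pool, the game simulates every two-player Boolean game. For every polynomial-time rule of this kind, the existence of a pure equilibrium is $\Sigma_2^p$-complete. Computing the utilities of any exact correlated equilibrium is EXP-hard, and hence impossible in polynomial time. Some instances with vertex set $V$ force every exact correlated equilibrium to use $2^{\Omega(|V|)}$ profiles. The same bounds hold for two players, under any tie-breaking, if transplant qualities may differ by an arbitrarily small amount.

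**Keywords:** Kidney exchange · Correlated equilibria · Boolean games · Maximum matching · Lower bounds

---

**Kidney exchange programs (KEPs).** A patient whose willing donor is incompatible may swap donors with another patient in the same position. If only two pairs take part in each exchange, an exchange plan is a matching in a compatibility graph [14]. When hospitals or countries join their pools, each is mainly concerned with its own patients, and the choice of a plan becomes a game.

**Centralized and cooperative multi-agent KEPs.** A central mechanism cannot be both strategy-proof and socially optimal; see [1] for approximation bounds. Once exchanges among three pairs are allowed, optimal withholding of pairs [15] and optimal rejection-proof planning [3] are $\Sigma_2^p$-complete. Cooperative models study the core and related solutions [2, 8].

**Decentralized multi-agent KEPs.** Carvalho, Lodi, Pedroso and Viana [7] let the players choose their internal exchanges and left the rest to an independent agent. For two players who count transplants, they compute a socially optimal pure equilibrium in polynomial time.

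Carvalho and Lodi [5] state this result for any number of players and any deterministic tie-breaking (their Theorem 1.2). They recommend breaking ties in favour of larger pools (their Lemma 1.4 and Theorem 1.5). They also prove that best responses become NP-hard when transplants have weights. Their conclusions propose two ways forward, among others. One is to compute correlated equilibria with a best-response oracle in the framework of [12]. The other is to use quality only as a secondary objective.

**Succinct games.** The existence of pure equilibria is $\Sigma_2^p$-complete for integer programming games [6] and for Boolean games [4]. For mixed strategies, Feigenbaum, Koller and Shor [9], Ianovski [10], and Ianovski and Ong [11] proved exponential-time completeness results for games given by circuits or formulas. In those models a reduction may write down arbitrary constraints or goals. A kidney exchange instance offers only a graph, in which every decision is a matching.

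**Our contribution and paper structure.** We show that matchings suffice to express every two-player Boolean game. Section 1 does this in the cardinality game, #-KEG, with three players and the tie-breaking recommended in [5]. Section 2 does it in the weighted game, W-KEG, with two players. Table 1 lists the consequences.

| | #-KEG, 2 players [7] | #-KEG, 3 players, largest pool favoured | W-KEG, 2 players, nearly equal qualities |
|---|---|---|---|
| Verifying a pure equilibrium | P | coNP-complete | coNP-complete |
| Existence of a pure equilibrium | always | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| Utilities of some correlated equilibrium | P | EXP-hard | EXP-hard |
| Support a correlated equilibrium may need | 1 | $2^{\Omega(\lvert V\rvert)}$ | $2^{\Omega(\lvert V\rvert)}$ |
| Mixed equilibrium meeting given thresholds | – | NEXP-hard | NEXP-complete |

*Table 1: Exact equilibria under pairwise exchanges, with a polynomial-time independent agent.*

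To our knowledge, these are the first unconditional superpolynomial lower bounds for equilibria of a kidney exchange game. They limit both proposals above. They also show that Theorem 1.2 of [5] does not hold as stated. In addition, [5, 15] treat best responses in #-KEG as polynomially solvable, and this fails for three players unless P = NP.

Section 3 lists open questions. The proofs are in the appendices.

## 1 Cardinality game: three players suffice

### 1.1 Preliminaries

The vertices of a graph $G=(V,E)$ are partitioned into pools $V^p$, one per player. An edge is *internal* if its endpoints lie in one pool, and *international* otherwise. All players know $G$.

A strategy of player $p$ is a matching $M^p$ of her internal edges, and a *profile* consists of one strategy per player. The *residual graph* consists of the vertices left uncovered and the international edges between them. The independent agent (IA) uses a rule to select a maximum matching $M^I$ of the residual graph. In #-KEG, the utility $u_p$ is the number of vertices of $V^p$ covered by $M^p\cup M^I$.

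A *priority rule* is a polynomial-time rule with the following property. If one pool is strictly largest, the rule selects, among the maximum matchings, one that covers the most vertices of that pool. Remaining ties may be broken in any way. The rule recommended in [5] is a priority rule.

We use the following solution concepts.

- A distribution over profiles is a *coarse correlated equilibrium* (CCE) if no player gains in expectation by replacing her strategy with a fixed one.
- It is a *correlated equilibrium* (CE) if she does not gain even when the replacement depends on the strategy drawn for her.
- A *mixed Nash equilibrium* (mixed NE) is a CCE that is a product distribution. A *pure NE* is one supported on a single profile.
- A *social welfare equilibrium* (SWE) is a pure NE whose outcome is a social optimum, that is, a maximum matching of $G$.

Mixed NE always exist, every mixed NE is a CE, and every CE is a CCE. A $\Delta$-NE or $\Delta$-CCE allows gains of at most $\Delta$.

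A *Boolean game* $B$ has disjoint nonempty sets of variables $X_1,X_2$ and propositional formulas $f_1,f_2$. Player $p$ chooses an assignment $x_p$ to $X_p$ and receives $f_p(x_1,x_2)\in\{0,1\}$. The game is *zero-sum* if $f_2=\neg f_1$. In that case $v_p$ denotes its value to player $p$, so $v_1+v_2=1$. We use two known results.

- **(B1)** Deciding whether a zero-sum Boolean game has $v_1\ge t$, for a given rational $t$, is EXP-complete [10, Theorem 2.1].
- **(B2)** Deciding whether a two-player Boolean game has a mixed NE with $\mathbb E f_p\ge t_p$ for $p=1,2$, for given rationals $t_1,t_2$, is NEXP-complete [11].

### 1.2 Three-player #-KEG

With two players, every international exchange helps both equally. A third player can put their interests in opposition, even if she has no decision to make.

**Example 1.1.** Let $V^0=\{d,\bar d\}$, $V^1=\{y_1,z_1,\bar z_1,r_1\}$ and $V^2=\{y_2,z_2,\bar z_2,r_2,a\}$. The internal edges are $y_pz_p$ and $y_p\bar z_p$ for $p=1,2$. The international edges are
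$$dz_1,\ dz_2,\ da,\qquad \bar d\bar z_1,\ \bar d\bar z_2,\ \bar da,\qquad r_1a,\qquad r_2z_1,\ r_2\bar z_1 .$$
Add isolated vertices so that $|V^0|>|V^1|>|V^2|$, and let the IA break ties lexicographically in this order. Player $p$ leaves $z_p$, $\bar z_p$ or both to the IA. The utilities $(u_1,u_2)$ are:

| | $z_2$ | $\bar z_2$ | both |
|---|---|---|---|
| $z_1$ | 3, 5 | 4, 4 | 4, 4 |
| $\bar z_1$ | 4, 4 | 3, 5 | 4, 4 |
| both | 3, 5 | 3, 5 | 3, 3 |

The upper left block is matching pennies, and no cell is a pure NE.

We now embed an arbitrary Boolean game in a similar way. As in the example, the players will have extra strategies, whose effect must be controlled.

**Definition 1.2.** Consider an instance in which only players 1 and 2 have internal edges. Suppose the assignments to $X_p$ are identified with distinct strategies of player $p$, called *regular*. The instance *simulates* $B$ if there are constants $\kappa_1,\kappa_2$ and $\varepsilon>0$, and a map $\rho$ rounding each strategy to an assignment of the same player, such that:

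- **(a)** At a regular profile $x$, we have $u_p=\kappa_p+\varepsilon f_p(x)$.
- **(b)** A distribution over regular profiles is a CE (respectively, CCE) of the instance if and only if it is one of $B$.
- **(c)** If $\sigma$ is a mixed NE of the instance, then $\rho(\sigma)$ is a mixed NE of $B$, and $\mathbb E_\sigma u_p\le\kappa_p+\varepsilon\,\mathbb E_{\rho(\sigma)}f_p$.
- **(d)** If $B$ is zero-sum with $0<v_1<1$, then every CCE of the instance is supported on regular profiles and has $\mathbb E u_p=\kappa_p+\varepsilon v_p$.

Property (b) covers pure and mixed NE as special cases.

**Theorem 1.3.** *Given a Boolean game, one can build in polynomial time a three-player #-KEG instance that simulates it, with $\varepsilon=1$, under every priority rule. The graph is bipartite, and every profile leads to a social optimum.*

*Proof.* See Appendix A. ∎

The main obstacle is that a vertex can be matched only once, whereas a formula reads a variable many times. Each variable therefore needs many copies, and nothing forces their owner to set them alike. Without weights, there is no large penalty to impose on her.

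In our construction, each inconsistent player causes an extra transplant to go to the largest pool. The loss may fall on either strategic player, so we control the sum of their utilities. A player gains when the vertices left to the IA cannot all be used by the largest pool. Such dependent sets also underlie the hardness of the girth of transversal matroids [13].

### 1.3 Consequences for market design

The *threshold problem* for a solution concept gives a rational $t_p$ for each player. It asks whether some equilibrium of that kind has $\mathbb E u_p\ge t_p$ for all $p$.

**Theorem 1.4.** *Fix a priority rule. For three-player #-KEG:*

1. *Verifying a pure NE is coNP-complete, and computing a best response is NP-hard.*
2. *Deciding whether a pure NE exists is $\Sigma_2^p$-complete. So is deciding whether a SWE exists.*
3. *The threshold problems for CE and CCE are EXP-complete. They remain EXP-hard on instances where all CCE give the same expected utilities.*
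4. *The threshold problem for mixed NE is NEXP-hard. It is NEXP-complete on instances where one player has no internal edge.*

*Proof.* See Appendix B. ∎

By part 3, the freedom to choose among equilibria does not help. Since P ≠ EXP, no polynomial-time algorithm returns the utilities of even one CE on every instance. Doing so with a best-response oracle would imply $\mathrm{EXP}=\mathrm P^{\mathrm{NP}}$. An algorithm that lists the profiles of a CE needs exponential time whatever oracle it uses, by the next result.

**Theorem 1.5.** *For every $k\ge1$ there is a three-player #-KEG instance with $O(k)$ vertices in which, under every priority rule, every CCE gives positive probability to at least $2^k$ profiles.*

*Proof.* See Appendix B. ∎

For a lexicographic order on the players, the exponent is optimal up to a constant factor. Utilities then depend only on the set of internally matched vertices, so some mixed NE uses at most $2^{|V|}$ profiles.

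A program might accept small incentives to deviate. Every profile is a $|V|$-NE, but even a slightly smaller exponent is hard to achieve.

**Theorem 1.6.** *Fix a priority rule and $\eta\in(0,1)$, and let $\Delta=|V|^{1-\eta}$. For three-player #-KEG:*

1. *It is $\Sigma_2^p$-hard to distinguish instances with a SWE from instances with no pure $\Delta$-NE.*
2. *It is NP-hard to compute a $\Delta$-CCE as a list of profiles with rational probabilities.*

*Proof.* See Appendix B. ∎

## 2 How much quality information is too much? The W-KEG case

In W-KEG, player $p$ gives a weight $w_e^p$ to each edge $e$ that meets her pool. Her utility is the total of these weights over the selected edges. The IA values an international edge at the sum of its two weights, and selects a maximum-weight matching of the residual graph.

The *cardinality weights* are 2 on internal edges and 1 for each player on international edges. They give back #-KEG.

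**Theorem 2.1.** *Fix a rational $\theta\in(0,1)$. Given a Boolean game, one can build in polynomial time a two-player W-KEG instance that simulates it under every tie-breaking of the IA. All weights are within $\theta$ of the cardinality weights, and every irregular strategy is strictly dominated.*

**Corollary 2.2.** *Fix such a $\theta$ and any polynomial-time rule. For two-player W-KEG with weights within $\theta$ of the cardinality weights:*

1. *Verifying a pure NE is coNP-complete, and its existence is $\Sigma_2^p$-complete.*
2. *The threshold problems for CE and CCE are EXP-complete, and remain hard when all CCE give the same expected utilities.*
3. *The threshold problem for mixed NE is NEXP-complete.*
4. *For every $k$, some instance with $O(k)$ vertices has no CCE supported on fewer than $2^k$ profiles.*

In the *hierarchical game*, each player maximizes first the number of her transplants and then their total quality. The IA does the same for the international exchanges. Expectations are compared in this lexicographic order.

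**Corollary 2.3.** *Given a Boolean game, one can build in polynomial time a two-player hierarchical instance whose pure NE, mixed NE and CE are exactly those of the Boolean game. On regular profiles, each player's number of transplants is constant, and her quality is $f_p$ plus a constant.*

*Proof of the three statements.* See Appendix C. ∎

The lower bounds for these three solution concepts therefore persist when quality only breaks ties.

## 3 Conclusions and open questions

The polynomial-time theorem for two players who count transplants fails under either of two small extensions. One is a third player who is favoured in ties. The other is arbitrarily small differences in quality. In both settings, correlated equilibria exist but cannot be computed exactly in polynomial time.

These are worst-case results. They do not conflict with the experiments of [5], where equilibria of realistic pools were often easy to find. It would be useful to identify properties of real pools that explain this.

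Our cardinality results need the IA to favour one player. We do not know whether some other maximum-cardinality rule makes exact CE easy to compute. Every outcome of our cardinality instances is a social optimum, so they also leave open whether #-KEG always has a CE supported on social optima.

## A Proof of Theorem 1.3

An *exclusive formula* is a binary tree with literals at the leaves and gates $\wedge,\vee$, in which no assignment makes both children of an $\vee$-gate true.

**Lemma A.1.** *Every formula can be converted in polynomial time into an equivalent exclusive formula.*

*Proof.* Spira's balancing procedure [16] converts a formula of size $s$, in polynomial time, into an equivalent one of depth $O(\log s)$. At the cost of a constant factor in depth, we may assume that it uses only variables, $\neg$ and binary $\wedge$.

For each subformula $h$, define exclusive formulas $h^+\equiv h$ and $h^-\equiv\neg h$. For a variable, these are its two literals. A negation swaps them. For a conjunction, put
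$$(g\wedge h)^+=g^+\wedge h^+,\qquad (g\wedge h)^-=g^-\vee(g^+\wedge h^-).$$
A formula of depth $d$ yields at most $3^d$ leaves. ∎

**Lemma A.2.** *Let $F$ be exclusive and let $x$ be an assignment. Join each leaf that is true under $x$ to every $\wedge$-gate above it. A maximum matching of this bipartite graph leaves exactly $F(x)$ true leaves uncovered.*

*Proof.* We use induction; the claim is clear for a single leaf. Let the two subformulas at the root have values $a,b\in\{0,1\}$. At an $\vee$-gate, the graph is the disjoint union of their graphs. Thus $a+b$ leaves are uncovered, which equals $F(x)$ by exclusivity. An $\wedge$-gate adds one vertex adjacent to all true leaves. This leaves $\max\{0,a+b-1\}=F(x)$ uncovered. ∎

**The graph.** Let $F_1,F_2$ be exclusive formulas over $X_1\cup X_2$. Put $n_p=|X_p|$ and $n=n_1+n_2$. Let $c\ge1$ be the largest number of leaves, in both formulas together, that carry the same literal. The graph $G(F_1,F_2)$ has the following parts.

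- Each variable $\xi$ has $2c+1$ *switches*. A switch is a path on three vertices: a *centre*, an *end* labelled $\xi$, and an end labelled $\neg\xi$.
- Each literal $\lambda$ has one *guard* vertex and $2c$ *ports*. A port is a path on three vertices: an *entry*, a *middle* and an *exit*. The guard and the $2c$ entries are each adjacent to all $2c+1$ ends labelled $\lambda$.
- Of the ports of $\lambda$, $c$ are *reward ports* and $c$ are *wires*. Each leaf labelled $\lambda$ is assigned its own wire of $\lambda$. The remaining wires are *spare*. The exit of a wire assigned to a leaf of $F_p$ is a *$p$-output*.
- Each $\wedge$-gate has a *gate vertex*, adjacent to the middles of the wires of all leaves below it.

Let $S$ consist of the ends and middles, and let $D$ consist of all other vertices. Every edge joins $S$ to $D$, and $|S|=n(8c+2)$. There are at most $2cn$ leaves, so the graph has $O(cn)$ vertices.

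**The players.** Take $F_p\equiv f_p$, using Lemma A.1.

- Player $p\in\{1,2\}$ owns the switches and reward exits of the variables in $X_p$. She also owns all $p$-outputs.
- A middle belongs to player 2 if its exit belongs to player 1, and to player 1 otherwise.
- Player 0 owns the guards, entries, gate vertices and spare exits. Add isolated vertices to her pool, counted in $D$, until it is strictly largest.

The total number of vertices is still $O(cn)$. The internal edges are exactly the switch edges.

An end is *free* if it is not matched to its centre. A strategy is *regular* if, for each of the player's variables, one literal has no free end. All $2c+1$ ends of the other literal are then free, and we declare that literal true. This identifies regular strategies with assignments.

Under any strategy, every switch has a free end. Hence each variable has a literal with at least $c+1$ free ends. The rounding $\rho$ makes such a literal true, choosing the positive one if both qualify. It fixes regular strategies.

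**Claim A.3.** *At every profile, the outcome covers $S$. It is therefore a maximum matching of $G$.*

*Proof.* Match each middle to its exit. Match the free ends of each literal, of which there are at most $2c+1$, to its guard and entries. This covers the whole $S$-side of the residual graph. Hence every maximum matching of that graph does so too. ∎

Let $d_p$ be the number of covered vertices of $D\cap V^p$. For $p=1,2$, put
$$U_p=d_p-n_p(3c+1),\qquad \kappa_p=|S\cap V^p|+n_p(3c+1).$$
Claim A.3 gives $u_p=\kappa_p+U_p$ and $d_0+d_1+d_2=|S|$. Consequently,
$$U_1+U_2=n(5c+1)-d_0. \tag{1}$$

**Claim A.4.** *If player $p$ is regular, then $U_p\ge0$. At a regular profile $x$, we have $U_p\ge f_p(x)$.*

*Proof.* Let $\lambda$ be a true literal of a regular player. Its $2c+1$ free ends are all covered, and they have exactly $2c+1$ neighbours in the residual graph. So they occupy every entry of $\lambda$. The $c$ reward middles of $\lambda$ must then be matched to their exits. With the $2c+1$ centres, this gives the player $3c+1$ covered vertices of $D$ per variable.

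If both players are regular, the middle of each true leaf likewise cannot use its entry. It is matched to its exit or to a gate vertex above the leaf. By Lemma A.2, at least $f_p(x)$ of the $p$-outputs are covered. ∎

**Claim A.5.** *Consider a profile with rounding $x$ and $m\in\{0,1,2\}$ irregular players. Under a priority rule,*
$$U_1+U_2\le f_1(x)+f_2(x)-m.$$

*Proof.* We build a matching of the residual graph.

1. For each literal true under $x$, match $c+1$ free ends to its guard and to the entries of its wires.
2. Match every other entry to its own middle.
3. The unused middles belong to the $cn$ wires of true literals. Match the spare ones to their exits. By Lemma A.2, match all but $f_1(x)+f_2(x)$ of the others to gate vertices.
4. Each irregular player has a literal that is false under $x$ but has a free end. Match that end to the guard of this literal.

Steps 1–3 cover $n$ guards, $4cn$ entries, and $cn-f_1(x)-f_2(x)$ further vertices of $V^0$. Step 4 covers $m$ more.

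Augmenting paths extend this matching to a maximum one without uncovering any vertex. A priority rule therefore has
$$d_0\ge n(5c+1)-f_1(x)-f_2(x)+m.$$
Now apply (1). ∎

We can now check Definition 1.2. Given a distribution over profiles, let $\delta_p$ be the probability that player $p$ is irregular.

**Proof of (a).** At a regular profile, Claims A.4 and A.5 force $U_p=f_p(x)$.

**Proof of (b).** Suppose $p$ is irregular and her opponent is regular, and let $x$ be the rounding. The two claims give
$$U_p\le f_1(x)+f_2(x)-1\le f_p(x).$$
So against regular strategies, a deviation is never better than its rounding. Only regular deviations matter, and by (a) they have the same effect as in $B$.

**Proof of (c).** Let $\sigma$ be a mixed NE. Let $e_p=\mathbb E_{\rho(\sigma)}f_p$, and let $e_p^*\ge e_p$ be the value of a best response of $p$ to $\rho(\sigma)$ in $B$.

Suppose $p$ plays that response in the instance. Against a regular opponent, $U_p$ equals her payoff in $B$. Against an irregular one, $U_p\ge0$, while her payoff in $B$ against the rounding is at most 1. Since $\sigma$ is an equilibrium,
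$$\mathbb E U_p\ge e_p^*-\delta_{3-p}\ge e_p-\delta_{3-p}.$$
Claim A.5 gives $\mathbb E U_1+\mathbb E U_2\le e_1+e_2-\delta_1-\delta_2$. So all these inequalities are equalities. Thus $e_p^*=e_p$ and $\mathbb E U_p\le e_p$, as required.

**Proof of (d).** Consider a CCE. Player $p$ may deviate to an independent draw from her optimal mixed strategy in $B$. This earns at least $v_p$ against any regular strategy, and at least 0 against any other. With Claim A.5,
$$\mathbb E U_p\ge v_p(1-\delta_{3-p}),\qquad \mathbb E U_1+\mathbb E U_2\le1-\delta_1-\delta_2. \tag{2}$$
Since $v_1+v_2=1$, these imply $v_1\delta_1+v_2\delta_2\le0$. Both values are positive, so $\delta_1=\delta_2=0$. Then (2) gives $\mathbb E U_p=v_p$. ∎

## B Proofs of Theorems 1.4, 1.5 and 1.6

We apply Theorem 1.3 to suitable Boolean games. A player who would have no variable receives an unused one.

### Proof of Theorem 1.4

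**Membership.** Utilities and social optimality can be evaluated in polynomial time. This places part 1 in coNP and part 2 in $\Sigma_2^p$. There are at most $2^{|E|}$ profiles, so part 3 is a linear program of exponential size. For part 4 with two strategic players, guess both supports and solve a linear program of exponential size.

**Hardness in part 1.** Given a formula $\varphi$, let player 1 control its variables and a new variable $\alpha$. Take the zero-sum game with $f_1=\alpha\wedge\varphi$. By (b), a regular profile with $\alpha$ false is a pure NE exactly when $\varphi$ is unsatisfiable. A best-response algorithm would decide this.

**Hardness in part 2.** Deciding a sentence $\exists x\,\forall y\,\varphi(x,y)$ is $\Sigma_2^p$-complete [17]. Let player 1 control $x$ and a new variable $\alpha$. Let player 2 control $y$ and a new variable $\beta$. Take the zero-sum game with
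$$f_1=\varphi(x,y)\vee(\alpha\leftrightarrow\beta).$$
If the sentence is true, player 1 has an assignment that always wins. It forms a pure NE with any assignment of player 2. If the sentence is false, every assignment of either player can be beaten, so there is no pure NE.

By (b) and (c), the instance has a pure NE exactly when the sentence is true. Every profile is socially optimal, so every pure NE is a SWE.

**Hardness in part 3.** Take a zero-sum game in which player 1 has goal $f$ and value $v$. Give her new variables $\alpha,\alpha'$, and give player 2 new variables $\beta,\beta'$. Consider the zero-sum game with
$$f_1=\big((\alpha\leftrightarrow\beta)\wedge f\big)\vee\big(\neg(\alpha\leftrightarrow\beta)\wedge(\alpha'\leftrightarrow\beta')\big). \tag{3}$$
Either player can play optimally for $f$ and set her new variables independently and uniformly. Hence $v_1=v/2+1/4\in[1/4,3/4]$.

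By (d), all CCE give players 1 and 2 the utilities $\kappa_p+\varepsilon v_p$. The utility of player 0 is then fixed too, since total welfare is constant. A CE exists, so the threshold $\kappa_1+\varepsilon(t/2+1/4)$ for player 1 can be met exactly when $v\ge t$. Set the other thresholds to 0 and apply (B1).

**Hardness in part 4.** By (a)–(c), the instance has a mixed NE meeting the thresholds $\kappa_p+\varepsilon t_p$ exactly when $B$ has one meeting $t_p$, for $p=1,2$. Set the threshold of player 0 to 0 and apply (B2). ∎

### Proof of Theorem 1.5

Let player 1 control $\alpha_1,\dots,\alpha_k$ and player 2 control $\beta_1,\dots,\beta_k$. Put
$$Q_i=(\alpha_i\wedge\beta_i)\vee(\neg\alpha_i\wedge\neg\beta_i),\qquad R_i=(\alpha_i\wedge\neg\beta_i)\vee(\neg\alpha_i\wedge\beta_i),$$
$$F_1=Q_1\wedge\dots\wedge Q_k,\qquad F_2=R_1\vee\big(Q_1\wedge\big(R_2\vee\big(Q_2\wedge\cdots R_k\big)\big)\big).$$
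These formulas are exclusive. The first says that the two strings are equal, and the second that they differ. Each literal occurs at most three times, so the instance has $O(k)$ vertices.

Uniform play shows that $v_1=2^{-k}$. By (d), every CCE is supported on regular profiles and has $\mathbb E f_1=2^{-k}$. If player 2 used some string with probability above $2^{-k}$, player 1 would gain by always choosing it. So player 2 uses all $2^k$ strings. ∎

### Proof of Theorem 1.6

Take an instance from Appendix A with $s$ vertices, and form $k=(40s)^{\lceil1/\eta\rceil}$ disjoint copies with the same three players. Then $\Delta=(ks)^{1-\eta}\le k/40$.

Player 0 still has the largest pool. A maximum matching that covers the most vertices of $V^0$ does so in every copy. Hence Claims A.3–A.5 hold in each copy, whatever is played in the others.

**Part 1.** Use the instance from part 2 of Theorem 1.4. If the sentence is true, play its regular pure NE in every copy. By the proof of (b), no deviation gains in any copy, so this is a SWE.

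Suppose the sentence is false, and fix any profile. Define a unilateral deviation for each of players 1 and 2 as follows. In copies where her opponent is regular, she plays an assignment that beats it. Elsewhere she plays any regular strategy.

In a copy with $m$ irregular players, the deviators' values of $U_p$ sum to at least $2-m$. The current values sum to at most $1-m$. The two gains therefore total at least $k$ over all copies, so one of them is at least $k/2>\Delta$.

**Part 2.** Given a formula $\varphi$, let player 1 control its variables and apply (3) with $f=\varphi$. Then $v_1=3/4$ if $\varphi$ is satisfiable, and $v_1=1/4$ otherwise.

Consider a $\Delta$-CCE and put $\gamma=\Delta/k\le1/40$. Let $\bar U_p$ be the expected average of $U_p$ over the copies. Let $\delta_p$ be the expected fraction of copies in which $p$ is irregular. As in (2),
$$\bar U_p\ge v_p(1-\delta_{3-p})-\gamma,\qquad \bar U_1+\bar U_2\le1-\delta_1-\delta_2.$$
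Hence $v_1\delta_1+v_2\delta_2\le2\gamma$, and so $\delta_p\le8\gamma$. This gives $\bar U_p\ge v_p-9\gamma$ for both players. Since $\bar U_1+\bar U_2\le1$,
$$|\bar U_1-v_1|\le9\gamma<1/4.$$
So $\varphi$ is satisfiable exactly when $\bar U_1>1/2$, which can be checked from the list. ∎

## C Proofs of Theorem 2.1 and its corollaries

**The instance.** This time take exclusive formulas $F_p\equiv\neg f_p$, and start from $G(F_1,F_2)$. In each switch of a variable in $X_2$, subdivide both edges. The new vertex next to an end is its *plug*.

Player 1 owns $S$ and the centres of the $X_1$-switches. Player 2 owns everything else. Thus player 1 can match her centres to ends, and player 2 can match hers to plugs. Every other edge is international and joins $S$ to $V^2$.

An end of an $X_1$-switch is *free* if it is not matched to its centre. An end of an $X_2$-switch is *free* if its plug is matched to the centre. A strategy is *regular* if, for each of the player's variables, all ends of one literal are free and no end of the other is. The former literal is declared true.

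Let $\ell$ be the total number of leaves of $F_1$ and $F_2$, and put $K=\ell+2$. Give each vertex $z\in V^2$ bonuses $b_1(z),b_2(z)$:

| Vertex | Bonuses | Sum |
|---|---|---|
| plug | $b_1=2,\ b_2=0$ | $2$ |
| guard of a variable in $X_p$ | $b_p=-K,\ b_{3-p}=K+1$ | $1$ |
| $p$-output | $b_p=-1,\ b_{3-p}=0$ | $-1$ |
| any other | $b_1=b_2=0$ | $0$ |

Let $T=\sum_z(|b_1(z)|+|b_2(z)|)$ and $\varepsilon=\theta/T$. Internal edges have weight 2. An international edge with endpoint $z\in V^2$ has weight $1+\varepsilon b_p(z)$ for player $p$. All weights are within $\theta$ of the cardinality weights. Counting only the guards gives
$$1/\varepsilon>T\ge2n(2K+1)\ge K(n+1). \tag{4}$$

**Claim C.1.** *Every maximum-weight matching of the residual graph covers:*

1. *all its vertices in $S$;*
2. *all its plugs;*
3. *the guard of a literal exactly when that literal has a free end;*
4. *at a regular profile $x$, exactly $F_p(x)$ of the $p$-outputs, for $p=1,2$.*

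*Proof.* (1) As in Claim A.3, some matching covers the $S$-side. Each edge is worth 2 to the IA before bonuses. The bonus terms of two matchings differ by at most $\varepsilon T<1$. So a maximum-weight matching has maximum cardinality.

(2) If a remaining plug is uncovered, its end is matched to a guard or an entry. Rematching that end to the plug increases the weight.

(3) By (2), ends that are not free are matched to centres or plugs. So the guard can only be matched to a free end. If a free end exists and the guard is uncovered, that end is matched to an entry. Rematching it to the guard increases the weight.

(4) The free ends occupy all entries of true literals. As in Claim A.4, at least $F_p(x)$ of the $p$-outputs are covered.

Keep the partners of all ends, and rematch the middles as follows. Those of false literals go to their entries. The reward and spare middles of true literals go to their exits. The middles of true leaves go to gate vertices as in Lemma A.2, and those left over go to their exits.

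This matching has the same size and covers the same plugs and guards. It covers exactly $F_1(x)+F_2(x)$ outputs. Each output has bonus sum $-1$, so an optimal matching covers no more. ∎

**The utilities.** Let $j_p$ be the number of centres that $p$ leaves unmatched. Let $g_p$ be the number of her literals with a free end. Both depend only on her own strategy. Let $o_p\in[0,\ell]$ be the number of covered $p$-outputs.

We have $|M^p|=n_p(2c+1)-j_p$. By Claim C.1, $|M^I|=|S|-|M^1|$, and the IA covers $n_2(2c+1)+j_2$ plugs. Up to additive constants, therefore,
$$u_1=-j_1+\varepsilon\big(2j_2-Kg_1+(K+1)g_2-o_1\big),$$
$$u_2=-2j_2+j_1+\varepsilon\big(-Kg_2+(K+1)g_1-o_2\big).$$
Both can be written as
$$u_p=H_p-\varepsilon(\pi_p+o_p),\qquad \pi_p=\frac{p\,j_p}{\varepsilon}+K(g_p-n_p). \tag{5}$$
Here $H_p$ depends only on the opponent's strategy, and takes a single value on regular strategies.

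**Claim C.2.** *A regular strategy has $\pi_p=0$. An irregular one has $\pi_p\ge K$.*

*Proof.* A regular strategy has $j_p=0$ and $g_p=n_p$. Now let the strategy be irregular. If $j_p\ge1$, then (4) gives $\pi_p\ge1/\varepsilon-Kn\ge K$. If $j_p=0$, each of her switches has exactly one free end. Then each of her variables contributes at least 1 to $g_p$, and some variable contributes 2. So again $\pi_p\ge K$. ∎

**Proof of Theorem 2.1.** At a regular profile, $o_p=1-f_p(x)$, so (5) gives (a). Since $K>\ell$, every regular strategy strictly dominates every irregular one. This gives (b). It also gives (c), for any $\rho$ that fixes regular strategies, because no mixed NE uses a strictly dominated strategy.

For (d), consider a CCE and put $C_p=\pi_p+o_p$. A deviation by $p$ does not change $H_p$. Her deviation to an optimal mixed strategy of $B$ therefore shows that
$$\mathbb E C_p\le1-v_p+\ell\,\delta_{3-p}.$$
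At a regular profile, $C_1+C_2=1$. With $m\ge1$ irregular players, $C_1+C_2\ge Km\ge1+(\ell+1)m$. Hence
$$1+(\ell+1)(\delta_1+\delta_2)\le\mathbb E(C_1+C_2)\le1+\ell(\delta_1+\delta_2).$$
So $\delta_1=\delta_2=0$ and $\mathbb E C_p=1-v_p$, which proves (d). ∎

**Proof of Corollary 2.2.** The corresponding arguments for Theorems 1.4 and 1.5 use only properties (a)–(d), polynomial-time evaluation of utilities, and the bound of $O(cn)$ vertices. All of these hold here. ∎

**Proof of Corollary 2.3.** Use the same graph. Give internal edges quality 0, and give an international edge at $z\in V^2$ quality $b_p(z)$ for player $p$. Adding a common constant per patient makes all qualities positive and changes no lexicographic comparison.

Since $\varepsilon T<1$, the IA has the same optimal matchings as before, so Claim C.1 applies. Fix the opponent's strategy. An irregular strategy with $j_p\ge1$ gives $p$ fewer transplants than any regular one. An irregular strategy with $j_p=0$ gives her the same number, and a quality lower by at least $K-\ell>0$.

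Irregular strategies are thus strictly dominated in the lexicographic order. They occur in no CE and can be ignored as deviations. On regular profiles, the numbers of transplants are constant and the quality is $f_p$ plus a constant. ∎
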